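\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\he}{\hat{\eta}}
\newcommand{\hd}{\hat{d}}
\newcommand{\hp}{\hat{\psi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textbf{#1}}}

\title{\textbf{Causal Inference (C-inf) --- an \emph{elementary} proof of the
\emph{worst case} phase transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

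\begin{document}
\maketitle

\centerline{\textbf{Abstract}}\vspace*{0.1in}

Capponi and Stojnic found the worst case phase transition (PT),
$\beta=\frac12-\sqrt{\eta-\eta^2}$, for nuclear norm completion of a low rank matrix with a
missing block. Here $\beta$ is the relative rank and $\eta$ is the relative time of treatment.
We give a short, self-contained proof of their theorem. Recovery is decided by the sign of a
quadratic form on a random subspace. Completing one square turns this question into a smaller
copy of itself in which one coefficient has changed. The change is governed by a quadratic
polynomial, and the PT is the curve on which its discriminant vanishes. Both sides of the
transition follow, with exponentially small exceptional probabilities. The proof uses no
duality, no free probability and no theorem on the spectra of random matrices. It also shows
that the recovery statement needs $\eta\geq\frac12$ and a strict inequality.

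\vspace*{0.2in}\noindent\textbf{Index Terms: Causal inference; Matrix completion; Nuclear norm;
Phase transitions; Random subspaces}.

\section{Introduction}

In a panel study, some units receive a treatment from a certain time onward. Causal inference
(C-inf) asks what their outcomes would have been without it. These counterfactuals can be
estimated under unconfoundedness \cite{RR83}, by synthetic control \cite{ADH10}, or by matrix
completion \cite{ABDIK21}. The last approach treats them as a missing block of a low rank
matrix, and fills the block in using the nuclear norm, as in \cite{CR09}.

Capponi and Stojnic \cite[Theorem 2]{CS23} determined how large the rank can be for this to work
exactly, when the row and column spaces are Haar distributed and may depend on each other in any
way. Their argument passes from a null space condition, through Lagrangian duality, to an
eigenvalue condition. They then compute a limiting spectral density by free probability and
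Stieltjes inversion, and read the threshold from its edge. The same route is followed in
\cite{CS24}, and the case of independent row and column spaces is treated in \cite{CS23b}.

That density is, up to a change of variable, Wachter's law for the Jacobi ensemble
\cite{Wachter80}. A limiting density does not exclude outlying eigenvalues, so the spectral route
also needs a theorem on the extreme ones. Such theorems are proved from asymptotics of Jacobi
polynomials \cite{Collins05,Johnstone08}, or by comparing a tridiagonal model of the ensemble
\cite{KN04,ES08} with a deterministic matrix \cite{DN09}, in the manner of Silverstein
\cite{Silverstein85}.

Our contribution is a proof that needs none of these results. Two norm estimates reduce recovery
to the positivity of a quadratic form (Lemma \ref{lem:eqv}). One identity for the probability of
this event (Lemma \ref{lem:rec}) then gives both recovery and failure. The only probabilistic
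estimate is a Chernoff bound for a scalar random variable.

Some of the ideas are borrowed. The first inequality in the proof of Lemma \ref{lem:eqv} is the
usual null space argument \cite{RXH08,OH10}, and the hypothesis of that lemma is a geometric form
of the worst case eigenvalue condition of \cite{CS23}. The splitting of a random subspace in Lemma
\ref{lem:rec} is one step of the reduction behind the matrix models of Killip and Nenciu
\cite{KN04} and of Edelman and Sutton \cite{ES08}, which are the closest earlier work. Following
the signs of successive pivots is the classical Sturm--Riccati method, used for random matrices
in, e.g., \cite{RRV11}. The simplification comes from applying this step directly to the recovery
condition. The problem then reproduces itself, so no matrix model has to be built and no
eigenvalue has to be located.

\section{Mathematical setup of causal inference}

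Let $X_{sol}\in\mR^{n\times n}$ have rank $k$, column space $\cU$ and row space $\cV$. Rows are
units and columns are times. The units $i>l$ are treated at the times $j>l$, so the untreated
outcomes are seen through the mask
\[
M_{i,j}=\begin{cases}1, & \min(i,j)\leq l,\\ 0, & \text{otherwise}.\end{cases}
\]
To exclude trivial cases we assume $1\leq k,l\leq n-1$. As in \cite{CS23}, $\ell_0^*(X)$ denotes
the rank of $X$ and $\ell_1^*(X)$ its nuclear norm, the sum of its singular values. With $\circ$
the entrywise product, the two recovery problems are
\begin{align}
\min_X\ \ell_0^*(X) &\quad\text{subject to}\quad M\circ X=M\circ X_{sol},\label{eq:l0}\\
\min_X\ \ell_1^*(X) &\quad\text{subject to}\quad M\circ X=M\circ X_{sol}.\label{eq:l1}
\end{align}
We say that the \emph{$\ell_0^*-\ell_1^*$-equivalence} holds if $X_{sol}$ is the unique solution
of both. The recovery error of \eqref{eq:l1} is then zero. Set
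\[
\cF\triangleq\spn(e_{l+1},\dots,e_n).
\]
A matrix $X_{sol}+W$ is feasible exactly when all rows and columns of $W$ lie in $\cF$.

We write $|x|$ for the Euclidean norm and $\|K\|$ for the operator norm. Asymptotic statements
refer to the linear regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad k/n\to\beta,\qquad l/n\to\eta.
\end{equation}
A quantity is \emph{exponentially small} if it is at most $e^{-cn}$ for some $c>0$ and all large
$n$. An event has \emph{overwhelming probability} if the probability of its complement is
exponentially small.

\section{Causal inference -- a sign condition for the $\ell_0^*-\ell_1^*$-equivalence}

Let $P$ and $R$ be the orthogonal projectors onto $\cU$ and $\cV$, let $P^\perp=I-P$ and
$R^\perp=I-R$, and define
\[
q_{\cU}(x)\triangleq|P^\perp x|^2-|Px|^2,\qquad q_{\cV}(x)\triangleq|R^\perp x|^2-|Rx|^2.
\]

\begin{lemma}[\textbf{Equivalence via the sign of a quadratic form}]\label{lem:eqv}
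\leavevmode
\begin{enumerate}
\item[1)] If $q_{\cU}$ and $q_{\cV}$ are positive definite on $\cF$, then the
$\ell_0^*-\ell_1^*$-equivalence holds.
\item[2)] If $X_{sol}$ is symmetric positive semidefinite and $q_{\cU}(w)<0$ for some $w\in\cF$,
then $X_{sol}$ is not a solution of \eqref{eq:l1}.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_{sol}$.

\step{1) Recovery:} Since $|Px|<|P^\perp x|$ for nonzero $x\in\cF$, the rule
$P^\perp x\mapsto Px$ defines a linear map of norm less than one on $P^\perp\cF$. Extend it by
zero on the orthogonal complement to a matrix $K$. Define $L$ in the same way from $R$. Let
$Z=X+W$ be feasible with $W\neq0$, and put $W_0=P^\perp WR^\perp$. From $PW=KP^\perp W$ and
$WR=WR^\perp L^T$ we get
\[
PWR=KW_0L^T\qquad\text{and}\qquad W=(I+K)W_0(I+L)^T.
\]
In particular $W_0\neq0$. The block diagonal part $PZR+P^\perp ZR^\perp$ is the average of $Z$
and $(P-P^\perp)Z(R-R^\perp)$, and these two matrices have the same nuclear norm. Hence
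\begin{align*}
\ell_1^*(Z)&\geq\ell_1^*(PZR)+\ell_1^*(P^\perp ZR^\perp)
=\ell_1^*(X+KW_0L^T)+\ell_1^*(W_0)\\
&\geq\ell_1^*(X)+(1-\|K\|\,\|L\|)\,\ell_1^*(W_0)>\ell_1^*(X).
\end{align*}

For the rank, note that the hypothesis gives $\cU\cap\cF=\cV\cap\cF=\{0\}$. If $y$ is orthogonal
to the first $l$ columns of $X$, then $X^Ty\in\cV\cap\cF$, so $X^Ty=0$. These columns therefore
span $\cU$, and they are also columns of $Z$. If $Z$ had rank at most $k$, all its columns would
lie in $\cU$. The columns of $W$ would then lie in $\cU\cap\cF$, contradicting $W\neq0$.

\step{2) Failure:} Put $u=Pw$ and $v=P^\perp w$, and choose $\epsilon>0$ with
$|u|^2>(1+2\epsilon)|v|^2$. We have $ww^T\preceq(1+1/\epsilon)uu^T+(1+\epsilon)vv^T$, and $u$ lies
in the range of $X$. So for small $t>0$,
\[
A\triangleq X-tww^T+t(1+\epsilon)vv^T\succeq X-t(1+1/\epsilon)uu^T\succeq0.
\]
The matrix $X-tww^T$ is feasible, and
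\[
\ell_1^*(X-tww^T)\leq\tr A+t(1+\epsilon)|v|^2
=\ell_1^*(X)-t\left(|u|^2-(1+2\epsilon)|v|^2\right)<\ell_1^*(X).\qedhere
\]
\end{proof}

\section{Typical \emph{worst case} analysis of the sign condition}

\subsection{Preliminaries}

For $\nu\in\mR$, consider the following form on $\mR^n$:
\begin{equation}\label{eq:q}
q_\nu(x)\triangleq-\nu x_1^2-\sum_{i=2}^k x_i^2+\sum_{i=k+1}^n x_i^2.
\end{equation}
Let $\cS$ be a Haar distributed subspace of $\mR^n$ of codimension $l$, and set
\[
p_{n,k,l}(\nu)\triangleq\mP(q_\nu\text{ is positive definite on }\cS).
\]
This is a nonincreasing function of $\nu$. In this definition we allow $0\leq k,l\leq n$, with
$q_\nu(x)=|x|^2$ when $k=0$. Thus $p_{n,k,l}\equiv1$ if $k=0$ or $l=n$.

A Haar distributed $\cU$ can be realized as $O\spn(e_1,\dots,e_k)$ with $O$ a Haar orthogonal
matrix. Then $q_{\cU}(x)=q_1(O^Tx)$, and $O^T\cF$ has the law of $\cS$. Therefore
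\begin{equation}\label{eq:rot}
\mP(q_{\cU}\text{ is positive definite on }\cF)=p_{n,k,l}(1).
\end{equation}

For $0\leq r\leq N$, let $B(r,N)$ be the law of $g_1^2+\dots+g_r^2$, where $g$ is uniform on the
unit sphere of $\mR^N$. We need a standard tail bound (cf.\ \cite{DG03}).

\begin{lemma}\label{lem:tail}
If $b\sim B(r,N)$ and $\epsilon>0$, then $\mP(|b-r/N|>\epsilon)\leq2e^{-\epsilon^2N/8}$.
\end{lemma}

\begin{proof}
Since $1-b\sim B(N-r,N)$, it is enough to bound the upper tail, and we may assume
$r/N+\epsilon\leq1$. Write $g=z/|z|$ with $z$ standard Gaussian. The numbers
$a_i=\mathbf{1}_{i\leq r}-r/N-\epsilon$ lie in $[-1,1]$ and sum to $-\epsilon N$. For
$|s|\leq\frac14$ we have $\mE e^{sz_i^2}=(1-2s)^{-1/2}\leq e^{s+2s^2}$. Hence
\[
\mP(b>r/N+\epsilon)=\mP\Big(\sum_i a_iz_i^2>0\Big)
\leq\prod_i\mE e^{\epsilon a_iz_i^2/4}\leq e^{-\epsilon^2N/4+\epsilon^2N/8}.\qedhere
\]
\end{proof}

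\subsection{Completing one square}

Define
\[
d(\beta,\eta;\nu)\triangleq\eta(1-2\beta)-(1-\eta)\nu,\qquad
\psi(\beta,\eta;\nu)\triangleq(1-\eta)\nu^2-(1-2\beta)\nu+\eta.
\]

\begin{lemma}[\textbf{One step recursion}]\label{lem:rec}
Let $1\leq k,l\leq n-1$. Let $\hb\sim B(k-1,n-1)$ and $\he\sim B(l,n)$ be independent, and put
$\hd=d(\hb,\he;\nu)$ and $\hp=\psi(\hb,\he;\nu)$. Then
\begin{equation}\label{eq:rec}
\boxed{\ p_{n,k,l}(\nu)
=\mE\Big[\mathbf{1}_{\{\hd>0\}}\;p_{n-2,k-1,l-1}\big(\nu+\hp/\hd\,\big)\Big].\ }
\end{equation}
\end{lemma}

\begin{proof}
We split one vector off $\cS$ and complete the square in its coefficient.

\step{1) Splitting $\cS$:} Let $\he$ be the squared distance from $e_1$ to $\cS$. It has law
$B(l,n)$ and lies in $(0,1)$ almost surely. The normalized projection of $e_1$ onto $\cS$ is
\[
w=\sqrt{1-\he}\;e_1+\sqrt{\he}\;g,\qquad\text{with } g\perp e_1,\quad|g|=1.
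\]
Write $\cS=\mR w\oplus\cS'$ with $\cS'\perp w$. A vector of $\cS$ that is orthogonal to $w$ is
orthogonal to $e_1$, and hence to $g$. So $\cS'$ is a subspace of codimension $l-1$ in the
$(n-2)$-dimensional space $\cH\triangleq\{e_1,g\}^\perp$. The orthogonal maps fixing $e_1$ preserve
the law of $\cS$, leave $\he$ unchanged, and act transitively on the possible pairs $(g,\cS')$.
Consequently $g$ is uniform on the unit sphere of $e_1^\perp$ and independent of $\he$, and given
$(\he,g)$ the subspace $\cS'$ is Haar distributed in $\cH$.

Set $\hb=g_2^2+\dots+g_k^2$ and $\tau=1-2\hb$. Then $(\hb,\he)$ has the stated law, and
$q_\nu(w)=\he\tau-(1-\he)\nu=\hd$. So $\hd>0$ is necessary for positive definiteness on $\cS$.
If $k=1$ it is also sufficient, because then $q_\nu(sw+y)=\hd s^2+|y|^2$ for $y\in\cH$. This proves
\eqref{eq:rec} for $k=1$.

\step{2) Completing the square:} Let $k\geq2$, so that $0<\hb<1$ almost surely. Write
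\[
g=\sqrt{\hb}\;g_-+\sqrt{1-\hb}\;g_+\qquad\text{and set}\qquad
f\triangleq\sqrt{1-\hb}\;g_--\sqrt{\hb}\;g_+,
\]
where $g_-$ and $g_+$ are unit vectors supported on the coordinates $2,\dots,k$ and
$k+1,\dots,n$, respectively. Then $\cH=\mR f\oplus\cH_0$ with $\cH_0=\{e_1,g_-,g_+\}^\perp$. In a
suitable orthonormal basis of $\cH_0$, the form $q_\nu$ is diagonal with $k-2$ coefficients $-1$
and $n-k-1$ coefficients $+1$. For $s,t\in\mR$ and $y\in\cH_0$,
\[
q_\nu(sw+tf+y)=\hd s^2-2\sqrt{\he(1-\tau^2)}\;st-\tau t^2+q_\nu(y).
\]
When $\hd>0$, the minimum over $s$ is $q'(tf+y)\triangleq-\nu't^2+q_\nu(y)$, where
\[
\nu'=\tau+\frac{\he(1-\tau^2)}{\hd}=\frac{\he-(1-\he)\tau\nu}{\hd}=\nu+\frac{\hp}{\hd}.
\]
Thus $q_\nu$ is positive definite on $\cS$ exactly when $\hd>0$ and $q'$ is positive definite on
$\cS'$. The form $q'$ on $\cH$ is determined by $(\he,g)$, and in an orthonormal basis it is
\eqref{eq:q} with $(n-2,k-1,\nu')$ in place of $(n,k,\nu)$. Conditioning on $(\he,g)$ gives
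\eqref{eq:rec}.
\end{proof}

\subsection{$\ell_0^*-\ell_1^*$-equivalence via the discriminant}

The discriminant of $\psi$ as a polynomial in $\nu$ is $(1-2\beta)^2-4\eta(1-\eta)$. It vanishes
when $\beta$ equals
\[
\beta_{wc}(\eta)\triangleq\frac12-\sqrt{\eta-\eta^2},
\]
a function that increases continuously from $0$ to $\frac12$ on $[\frac12,1]$. Below this curve
there is a level that $\nu$ does not cross under \eqref{eq:rec}. Above it, $\nu$ grows steadily
until $\hd$ becomes negative. The next lemma makes this precise.

\begin{lemma}\label{lem:pt}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[1)] If $\eta\geq\frac12$ and $\beta<\beta_{wc}(\eta)$, then $1-p_{n,k,l}(1)$ is
exponentially small.
\item[2)] If $\eta<\frac12$ or $\beta>\beta_{wc}(\eta)$, then $p_{n,k,l}(1)$ is exponentially
small.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_j=p_{n-2j,k-j,l-j}$. For $0\leq j<\min(k,l,n-k,n-l)$, Lemma \ref{lem:rec} expresses
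$p_j$ through $p_{j+1}$ and the variables
\[
\hb_j\sim B(k-1-j,\,n-1-2j),\qquad\he_j\sim B(l-j,\,n-2j).
\]

\step{1) Below the curve:} Choose $\eta_0\in(\frac12,\eta)$ with
$\beta_0\triangleq\beta_{wc}(\eta_0)>\beta$, and put $\nu=\sqrt{\eta_0/(1-\eta_0)}>1$. Then
\[
\psi(\beta_0,\eta_0;\nu)=0,\qquad d(\beta_0,\eta_0;\nu)=(2\eta_0-1)\sqrt{\eta_0-\eta_0^2}>0.
\]
Lowering the first argument or raising the second increases $d$ and, since $\nu>1$, decreases
$\psi$. So $\hd>0$ and $\hp\leq0$ on the event $E_j=\{\hb_j\leq\beta_0,\ \he_j\geq\eta_0\}$. As
$p_{j+1}$ is nonincreasing, \eqref{eq:rec} gives
\[
p_j(\nu)\geq\mP(E_j)\,p_{j+1}(\nu).
\]
For large $n$ we have $k<n/2<l$. The recursion then runs for $J=\min(k,n-l)$ steps and ends at
$p_J\equiv1$. For $j<J$,
\[
\frac{k-1-j}{n-1-2j}\leq\frac kn,\qquad\frac{l-j}{n-2j}\geq\frac ln,\qquad n-1-2j\geq n-2k.
\]
Since $\beta<\beta_0<\frac12$ and $\eta>\eta_0$, Lemma \ref{lem:tail} gives
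$\mP(E_j)\geq1-4e^{-cn}$ for all large $n$ and all $j<J$, with a constant $c>0$. Hence
$p_0(1)\geq p_0(\nu)\geq1-4ne^{-cn}$.

\step{2) Above the curve:} For fixed $j$, Lemma \ref{lem:tail} places $(\hb_j,\he_j)$ in any
given neighborhood of $(\beta,\eta)$ with overwhelming probability. So for fixed $j$ and $\nu$,
whenever \eqref{eq:rec} applies,
\begin{equation}\label{eq:stop}
d(\beta,\eta;\nu)<0\quad\Longrightarrow\quad p_j(\nu)\text{ is exponentially small}.
\end{equation}
Since $d(\beta,\eta;1)=2\eta(1-\beta)-1$, taking $j=0$ settles the cases $\eta<\frac12$ and
$\beta>\frac12$.

In the remaining case $\eta\geq\frac12$ and $\beta_{wc}(\eta)<\beta\leq\frac12$. Then
$\beta,\eta\in(0,1)$, so \eqref{eq:rec} applies at every fixed $j$ once $n$ is large. Put
$\delta=\beta-\beta_{wc}(\eta)>0$. For $\nu\geq1$, the arithmetic--geometric mean inequality gives
\[
\psi(\beta,\eta;\nu)\geq\left(2\sqrt{\eta-\eta^2}-1+2\beta\right)\nu\geq2\delta.
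\]
For fixed $j$ and $\nu\geq1$ we therefore have $\hp\geq\delta$ with overwhelming probability,
while $\hd\leq1$ always. By \eqref{eq:rec},
\[
p_j(\nu)\leq p_{j+1}(\nu+\delta)+(\text{an exponentially small term}).
\]
Fix an integer $J$ with $(1-\eta)(1+J\delta)>1$. After $J$ steps, $p_0(1)$ is bounded by
$p_J(1+J\delta)$ plus an exponentially small term, and \eqref{eq:stop} applies to
$p_J(1+J\delta)$.
\end{proof}

We can now prove the theorem of Capponi and Stojnic.

\begin{theorem}[\textbf{$\ell_1^*$ phase transition in the typical worst case}]\label{thm:main}
Assume \eqref{eq:regime}, and let $\cU$ and $\cV$ be Haar distributed $k$-dimensional subspaces of
$\mR^n$, not necessarily independent. The worst case PT is
\[
\boxed{\ \beta_{wc}(\eta)=\frac12-\sqrt{\eta-\eta^2},\qquad\frac12\leq\eta\leq1,\ }
\]
in the following sense.
\begin{enumerate}
\item[1)] Let $\eta\geq\frac12$ and $\beta<\beta_{wc}(\eta)$. Whatever the joint law of $\cU$ and
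$\cV$, with overwhelming probability the $\ell_0^*-\ell_1^*$-equivalence holds for every $X_{sol}$
with column space $\cU$ and row space $\cV$.
\item[2)] Let $\eta<\frac12$ or $\beta>\beta_{wc}(\eta)$, and take $\cV=\cU$. With overwhelming
probability, no symmetric positive semidefinite $X_{sol}$ with column space $\cU$ is a solution of
its problem \eqref{eq:l1}. In particular, the equivalence fails for the projector onto $\cU$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1), by \eqref{eq:rot} and Lemma \ref{lem:pt}, each of $q_{\cU}$ and $q_{\cV}$ is positive
definite on $\cF$ with overwhelming probability. Take a union bound and apply Lemma \ref{lem:eqv}.

For part 2), realize $\cS$ as the range of an $n\times(n-l)$ standard Gaussian matrix $G$. The
determinant of the form $y\mapsto q_1(Gy)$ is a polynomial in $G$. It equals $\pm1$ when the
columns of $G$ are distinct coordinate vectors, so it is almost surely nonzero. By the rotation
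used for \eqref{eq:rot}, $q_{\cU}$ is almost surely nondegenerate on $\cF$. By Lemma \ref{lem:pt},
with overwhelming probability it is not positive definite there, and so it takes a negative value.
Lemma \ref{lem:eqv} finishes the proof.
\end{proof}

\noindent\textbf{Remark:} Theorem 2 of \cite{CS23} is phrased as ``if and only if
$\beta\leq\beta_{wc}$'', with the converse taken, as here, in the worst case $\cU=\cV$. Theorem
\ref{thm:main} departs from that wording in two places, and both changes are necessary.

First, the formula for $\beta_{wc}$ is also positive for $\eta<\frac12$, where part 2) shows that
recovery fails at every rank. The restriction $\eta\geq\frac12$ is lost in \cite{CS23} when an
inequality is squared. The experiments reported there have $\eta\in[0.6,0.95]$.

Second, recovery cannot be asserted at $\beta=\beta_{wc}(\eta)$. Fix the sequence $l$. For each
integer $i\geq3$, part 2) with $k=\lceil(\beta_{wc}(\eta)+1/i)n\rceil$ gives an $n_i$ such that
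recovery fails with probability at least $1-1/i$ for all $n\geq n_i$. Take the $n_i$ increasing
and use this $k$ for $n_i\leq n<n_{i+1}$. Then $k/n\to\beta_{wc}(\eta)$, and the failure
probability tends to one.

\begin{corollary}[\textbf{The $(\alpha,\beta)$ representation}]
In the setting of Theorem \ref{thm:main}, let $\alpha$ be the limiting fraction of observed
entries. The conclusion of part 1) holds if
\[
\alpha\geq\frac34\qquad\text{and}\qquad\beta<\frac12-\sqrt{\sqrt{1-\alpha}-1+\alpha}.
\]
The conclusion of part 2) holds if $\alpha<\frac34$ or if $\beta$ is strictly larger than this
bound.
\end{corollary}

\begin{proof}
The mask hides $(n-l)^2$ entries, so $\eta=1-\sqrt{1-\alpha}$. Substitute this in Theorem
\ref{thm:main}.
\end{proof}

\section{Conclusion}

We have derived the worst case C-inf phase transition of \cite{CS23} from two norm estimates and
the recursion \eqref{eq:rec}. The recursion accounts for both sides of the transition. It also
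explains the closed form of the curve, which is the place where
$(1-\eta)\nu^2-(1-2\beta)\nu+\eta$ has a double root $\nu\geq1$. The larger threshold for
independent row and column spaces \cite{CS23b} depends on their relative position, and is not
addressed by this argument.

\end{document}
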